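\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\bm Y}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bt}{\bm\theta}
\newcommand{\In}{\bm{\mathcal I}}

\begin{document}

\title{\bf Log-Star Tails and Three Likelihood Rates for the Bivariate Conditional Poisson INGARCH Process With Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the mean, the correlation and the parameters of the bivariate conditional Poisson (BCP) INGARCH(1,1) process can be learned from one trajectory. We treat the stationary model with diagonal $\bm A$, positive coefficients, $\rho(\bm A+\bm B)<1$ and dependence parameter $\phi\neq0$. The part of the mean carried by counts above $x$ is of exact order $R^{\log^*x}$, where $R\in(0,1)$ is explicit and free of $\phi$, and $\log^*$ is the iterated logarithm. No moment of order above one exists, the sample mean falls short of the true mean by an amount of order $R^{\log^*n}$, and the sample correlation of the two series tends to zero. The Fisher information is infinite. The conditional maximum likelihood estimator is nevertheless asymptotically normal. In suitable linear coordinates, five parameters are estimated at rate $\sqrt n$, two (including $\phi$) at rate $\sqrt n(\log n)^{1/2+o(1)}$, and two at rate $\sqrt n(\log n)^{1+o(1)}$. Standard errors computed from the observed Hessian remain valid.
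\end{abstract}
{\it \textbf{Keywords}:} Heavy tails; Infinite Fisher information; Iterated logarithm; Multivariate count time series; Size-biasing.

\section{Introduction}

Disease counts from neighbouring places are usually summarized by their sample means and sample correlation, and then modelled by likelihood methods. A standard tool for the second step is the INGARCH class of \cite{fer2006} and \cite{fok2009}, extended to several series by \cite{fok2020}, among others. When all conditional margins are Poisson, the two steps agree. \citet[Theorem 4]{deb2019} show that the condition $\rho(\bm A+\bm B)<1$ on the coefficient matrices then gives a stationary solution with moments of all orders.

Heavy tails can enter count models in several ways. \cite{gor2019} uses a heavy-tailed conditional distribution. An independent random environment produces power laws, as in \cite{kes1973} and \cite{gol1991}; see \cite{bas2022} for counts. Recently, \cite{lu2026} found power laws at the stationary unit root of softplus INGARCH models. There the quasi-likelihood estimator keeps the rate $\sqrt n$ as long as the mean is finite.

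The BCP-INGARCH process of \cite{pia2020} was designed for a different purpose, namely to allow strong contemporaneous correlation of either sign. It uses the distribution of \cite{ber2004}, in which the Poisson mean of the second count is exponential in the first count. In the full model the second count also feeds back into the first, so this exponential is composed with itself over time. The conditional mean stays linear and shows no trace of the composition. We are not aware of any study of its effect on the stationary law or on estimation.

We determine both effects for the model with diagonal $\bm A$, positive coefficients, $\rho(\bm A+\bm B)<1$ and $\phi\ne0$. They point in opposite directions. The stationary law is barely integrable, so the sample mean converges more slowly than $1/\log\cdots\log n$ for any fixed number of logarithms, and the sample correlation tends to zero. Maximum likelihood, however, estimates $\phi$ and three other parameters faster than $\sqrt n$. In particular, the nonsingular normal limit stated by \cite{pia2020} does not hold for this model, and we prove the limit theorem that replaces it. Our comments refer to the November 2020 version of their paper.

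Section \ref{sec:process} defines the process, derives its tails and the behaviour of its sample moments, and compares these with existing results. Section \ref{sec:inference} treats the information matrix and the likelihood estimator. Section \ref{sec:fits} considers published parameter values, and Section \ref{sec:end} concludes.

\section{The BCP-INGARCH process with feedback}\label{sec:process}

\begin{definition}
Let $\phi\in\mathbb R$ and $\gamma=e^\phi-1$. A BCP-INGARCH(1,1) process $\Y_t=(Y_{1t},Y_{2t})^\top$ satisfies $\bl_t=\bm\omega+\bm A\bl_{t-1}+\bm B\Y_{t-1}$ and
\[
Y_{1t}\mid\F_{t-1}\sim{\rm Poisson}(\lambda_{1t}),\qquad
Y_{2t}\mid\F_{t-1},Y_{1t}\sim{\rm Poisson}(\mu_t),\qquad
\mu_t=\lambda_{2t}e^{\phi Y_{1t}-\gamma\lambda_{1t}},
\]
where $\F_t=\sigma(\Y_s,\bl_s:s\le t)$. Thus $E(\Y_t\mid\F_{t-1})=\bl_t$.
\end{definition}

The following assumption is in force throughout.

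\begin{assumption}\label{A1}
$\bm A={\rm diag}(\alpha_1,\alpha_2)$ and $\bm B=(\beta_{ij})$. All $\omega_i,\alpha_i,\beta_{ij}$ are positive, the spectral radius $\rho=\rho(\bm A+\bm B)$ is less than one, and $\phi\neq0$.
\end{assumption}

Put
\[
a=\alpha_1+\beta_{11},\qquad R_1=\frac{\beta_{12}}{1-a},\qquad R=R_2=\frac{\beta_{22}+\beta_{21}R_1}{1-\alpha_2}.
\]
Then $a,\alpha_2<1$, and $0<R<1$ because $(1-a)(1-\alpha_2)(1-R)=\det(\bm I-\bm A-\bm B)>0$.

We write $E[X;F]=E(X1_F)$ and $L=\log n$. Positive constants $c,C$ may change from line to line, and the time index is dropped in stationary expectations. The number of logarithms needed to bring $x$ to a value at most one is denoted by $\log^*x$.

A stationary solution satisfies
\begin{equation}\label{series}
\lambda_{it}=\sum_{k\ge1}\alpha_i^{k-1}(\omega_i+\beta_{i1}Y_{1,t-k}+\beta_{i2}Y_{2,t-k}),
\quad\text{so that}\quad 1+|\Y_{t-k}|\le C\alpha_1^{-k}\lambda_{1t}.
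\end{equation}
Direct calculation with Poisson probabilities gives, for $h\ge0$,
\begin{align}
E\{\mu_th(Y_{1t})\mid\F_{t-1}\}&=\lambda_{2t}E\{h(N)\mid\F_{t-1}\},\qquad N\mid\F_{t-1}\sim{\rm Poisson}(e^\phi\lambda_{1t}),\label{tilt}\\
E(\mu_t^{1/2}\mid\F_{t-1})&=\lambda_{2t}^{1/2}\exp\{-(e^{\phi/2}-1)^2\lambda_{1t}/2\}.\label{half}
\end{align}
With $\kappa_0=\gamma-\phi>0$ and $\kappa_1=\phi e^\phi-\gamma>0$, we also have
\begin{equation}\label{two}
\log(\mu_t/\lambda_{2t})=-\kappa_0\lambda_{1t}+\phi(Y_{1t}-\lambda_{1t})=\kappa_1\lambda_{1t}+\phi(Y_{1t}-e^\phi\lambda_{1t}).
\end{equation}

\begin{remark}
For large $\lambda_{1t}$, the ratio $\mu_t/\lambda_{2t}$ is thus typically exponentially small. Its mean is one, and is carried by rare outcomes on which it is exponentially large. This holds for both signs of $\phi$.
\end{remark}

\subsection{Stability}

We first need a weak dependence bound. Its proof adapts the coupling of \cite{dou2019}.

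\begin{lemma}\label{mix}
There is a stationary solution, unique in law. It is ergodic, with mean $\bm m=(\bm I-\bm A-\bm B)^{-1}\bm\omega$. Let $\bm Z_t=\bm z+\sum_{k\ge0}\bm C_k\Y_{t-k}$ with geometrically decaying matrices $\bm C_k$. If $f$ has supremum norm and Lipschitz constant at most $n^2$ on the range of $\bm Z_t$, then
\begin{equation}\label{var}
{\rm Var}\Big(\frac1n\sum_{t=1}^nf(\bm Z_t)\Big)\le\frac Cn\{1+L^3Ef(\bm Z)^2\}.
\end{equation}
\end{lemma}

\begin{proof}
The chain $\bl_t$ is Feller on $\{\bl\ge\bm\omega\}$. Let $V$ be the linear form given by a positive left Perron vector of $\bm A+\bm B$. Then $E\{V(\bl_{t+1})\mid\bl_t\}=\rho V(\bl_t)+V(\bm\omega)$, so the Krylov--Bogolyubov argument gives an invariant law. Any invariant law $\pi$ satisfies $\pi(V\wedge K)\le\pi\{(\rho^kV+C)\wedge K\}$. Letting $k$ and then $K$ tend to infinity shows that its mean is finite, and hence equal to $\bm m$.

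Take two stationary solutions with independent pasts before time $0$. From then on, couple $\Y_t$ and $\Y_t'$ maximally at each step. Put $W_t=V(\bl_t)+V(\bl_t')$. The total variation distance between Poisson laws is at most the difference of their means. The conditional probability that $\Y_t\ne\Y_t'$ is therefore at most
\[
1\wedge\big\{|\lambda_{1t}-\lambda_{1t}'|+|\lambda_{2t}-\lambda_{2t}'e^{\gamma(\lambda_{1t}-\lambda_{1t}')}|\big\}\le CW_t|\bl_t-\bl_t'|.
\]
By the drift equation, we can fix $K$ so that $W_t>K$ throughout a given interval of length $r$ has probability at most $Ce^{-cr}$.

Start from a state with $W\le K$. While the counts agree, $\bl_t-\bl_t'$ is multiplied by $\bm A$ at each step. Hence the probability that there is a disagreement, and that the first one comes after $r$ or more steps, is at most $Ce^{-cr}$. Moreover, the counts agree forever with probability at least some $\delta>0$. To see this, require the first $j$ observations of both processes to be zero. This has probability bounded below for fixed $j$. It leaves $W\le C$ and $|\bl-\bl'|\le Ce^{-cj}$, so a later disagreement has conditional probability at most $1/2$ if $j$ is large.

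Divide $[0,2r^2)$ into $r$ blocks of length $2r$. In each block, start a trial at the first time in its first half at which $W\le K$. The trial succeeds if the counts agree for $r$ steps. Some block has no trial with probability at most $Cre^{-cr}$. There are $r$ failed trials with probability at most $(1-\delta)^r$. Some success is followed by a disagreement with probability at most $Cre^{-cr}$. Thus
\[
P(\Y_t\ne\Y_t'\text{ for some }t\ge k)\le Ce^{-c\sqrt k}.
\]
This proves uniqueness. Since $\Y'$ is independent of $(\Y_t)_{t<0}$, it also proves mixing, and hence ergodicity. Finally, $E(1\wedge|\bm Z_k-\bm Z_k'|)\le Ce^{-c\sqrt k}$, so $|{\rm cov}\{f(\bm Z_{-1}),f(\bm Z_k)\}|\le Cn^4e^{-c\sqrt k}$. Use this for lags above $L^3$ and the Cauchy--Schwarz inequality for the others.
\end{proof}

From now on the process is stationary.

\subsection{Tails and sample moments}

For every sufficiently small $s>0$,
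\begin{equation}\label{ones}
E[\lambda_2^{1+s};\lambda_1\le y]\le C_sy^s,\qquad y>0.
\end{equation}
Indeed, \eqref{series} and Jensen's inequality give $\lambda_{2t}^{1+s}\le C\lambda_{1t}^s\sum_k(\alpha_2\alpha_1^{-s})^k(1+|\Y_{t-k}|)$.

We measure the size of the past by the integrable variable $\Pi_t=\sum_{k\ge1}k^{-2}(1+|\Y_{t-k}|)$. Note that $|\bl_t|\le C\Pi_t$. The next lemma produces a large count from a quiet past.

\begin{lemma}\label{spike}
For each $\epsilon\in(0,1)$ there is $C$ such that the event
\[
E_x=\{x^{1-\epsilon}\le Y_{2,0}\le x,\ \Pi_0+Y_{1,0}\le C\log x\}
\]
has probability at least $x^{-1-o(1)}$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Put $y=(1-\epsilon/2)\kappa_1^{-1}\log x$ and $z=\log(y/\beta_{12})$. Choose $\delta>0$ with $(1-\epsilon/2)e^{\pm3\delta}\in(1-\epsilon,1)$. Condition on a past with $\Pi_{-2}\le2E\Pi$, an event of probability at least $1/2$. All estimates below are uniform over such pasts.

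If $\Y_{-2}=(0,k)^\top$ and $Y_{1,-1}=j$, then
\[
\log\mu_{-1}=\log(u_2+\beta_{22}k)-\gamma(u_1+\beta_{12}k)+\phi j,
\]
where $\bm u=\bm\omega+\bm A\bl_{-2}$ is bounded. Let $C_1=2/(|\gamma|\beta_{12})$. We claim that for large $z$ there are integers $k\in[C_1z,2e^{|\phi|}C_1z]$ and $j$ with $|\log\mu_{-1}-z|\le\delta$.

If $\gamma\beta_{12}/\phi$ is irrational, a fixed number of consecutive multiples of $\gamma\beta_{12}$ are $\delta/2$-dense modulo $\phi$, and the logarithm varies by $o(1)$ along them. If it is rational, let $k$ run through the multiples of its denominator. The linear term is then constant modulo $\phi$, while the logarithm increases by more than $|\phi|$ in steps of size $o(1)$. This proves the claim.

Since $\gamma/\phi>0$, the choice of $C_1$ makes $j=\{\gamma\beta_{12}k+z+O(\log z)\}/\phi$ positive and $O(z)$. These values of $\Y_{-2}$ and $Y_{1,-1}$ have conditional probability at least $e^{-Cz\log z}=x^{-o(1)}$. Given them, $|\log Y_{2,-1}-z|\le2\delta$ with probability tending to one. In that case $ye^{-3\delta}\le\lambda_{1,0}\le ye^{3\delta}$, $\lambda_{2,0}\asymp y$ and $\Pi_0=O(y)$.

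Let $F=\{|Y_{1,0}-e^\phi\lambda_{1,0}|\le y^{2/3}\}$. On $F$, \eqref{two} gives $2x^{1-\epsilon}\le\mu_0\le x/2$. By \eqref{tilt} and Chebyshev's inequality,
\[
P(F\mid\F_{-1})\ge x^{-1}E(\mu_01_F\mid\F_{-1})=x^{-1}\lambda_{2,0}\{1-o(1)\}\ge x^{-1}.
\]
Given $F$, we have $\mu_0/2\le Y_{2,0}\le2\mu_0$ with probability tending to one.
\end{proof}

\begin{theorem}\label{tail}
Under Assumption \ref{A1}, there is a continuous nonincreasing $H:\mathbb R\to(0,\infty)$ with
\[
H(e^x)=R\,H(x)
\]
such that the functions $T_i(x)=E[Y_i;Y_i>x]$ satisfy, as $x\to\infty$,
\[
T_1(x)=R_1H(x)+O\{(\log x)^{-1/3}\},\qquad T_2(x)=H(x)+O\{(\log x)^{-1/3}\}.
\]
Consequently $T_i(x)\asymp H(x)\asymp R^{\log^*x}$, and $E\{Y_i\,l(Y_i)\}=\infty$ whenever $l$ is a finite iterate of $x\mapsto\log(1+x)$.
\end{theorem}

\begin{proof}
Put $S(x)=E[\mu;\mu>x]$ and $G_i(y)=E[\lambda_i;\lambda_1>y]$.

\emph{Step 1: from $S$ to $G_2$.} We have $E(\mu_t^{1+s}\mid\F_{t-1})\le\lambda_{2t}^{1+s}e^{C\lambda_{1t}}$. Hence \eqref{ones} and \eqref{half} give, for small $\delta$, large $K$ and $x\ge2$,
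\begin{align}
E[\mu;\mu>x,\lambda_1\le\delta\log x]&\le x^{-s}E[\mu^{1+s};\lambda_1\le\delta\log x]\le Cx^{-c},\label{low}\\
E[\mu;\mu\le x,\lambda_1>K\log x]&\le x^{1/2}E[\mu^{1/2};\lambda_1>K\log x]\le Cx^{-c}.\nonumber
\end{align}
Since $E[\mu;\lambda_1>y]=G_2(y)$, it follows that
\begin{equation}\label{SG}
G_2(K\log x)-Cx^{-c}\le S(x)\le G_2(\delta\log x)+Cx^{-c}.
\end{equation}

\emph{Step 2: flatness.} Given the past, at most $1+w/|\phi|$ values of $Y_1$ put $\mu$ in $(x,xe^w]$. The atoms of a Poisson($\nu$) law are at most $C\nu^{-1/2}$. Apply \eqref{tilt} when $\lambda_1>\delta\log x$, and \eqref{low} otherwise, to obtain
\begin{equation}\label{flat}
0\le S(x)-S(xe^w)\le C(1+w)(\log x)^{-1/2},\qquad x\ge2,\ w\ge0.
\end{equation}
If $N$ is mixed Poisson with an integrable random mean $\nu$, then $E[N;N>x]=E[\nu;N+1>x]$. Chebyshev's inequality gives
\begin{equation}\label{poi}
E[\nu;\nu>2x]-C/x\le E[N;N>x]\le E[\nu;\nu>x/2]+C/x.
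\end{equation}
Thus $T_2(x)=S(x)+O\{(\log x)^{-1/2}\}$, and $T_2$ also satisfies \eqref{flat}.

\emph{Step 3: from $G_i$ back to $T_2$.} Let $\bm b_1,\bm b_2$ be the columns of $\bm B$, and let $\bm\Gamma=\left(\begin{smallmatrix}a&0\\ \beta_{21}&\alpha_2\end{smallmatrix}\right)$. Iterating the recursion gives, in $L^1$,
\[
\bl_0=(\bm I-\bm\Gamma)^{-1}\bm\omega+\sum_{k\ge1}\bm\Gamma^{k-1}\{\bm b_1(Y_{1,-k}-\lambda_{1,-k})+\bm b_2Y_{2,-k}\}.
\]
Integrate over $\{\lambda_{1,0}>y\}$, which has probability at most $m_1/y$. Since $E(Y_1-\lambda_1)^2=m_1$, the constant and the centred terms contribute $O(y^{-1/2})$. For the remaining terms, \eqref{series} and Markov's inequality give
\[
T_2(C\alpha_1^{-k}y)\le E[Y_{2,-k};\lambda_{1,0}>y]\le T_2(y/\log y)+m_1/\log y.
\]
By Step 2, both bounds are $T_2(y)+O\{k(\log y)^{-1/3}\}$. As $(\bm I-\bm\Gamma)^{-1}\bm b_2=(R_1,R_2)^\top$, we get
\begin{equation}\label{GT}
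G_i(y)=R_iT_2(y)+O\{(\log y)^{-1/3}\}.
\end{equation}

\emph{Step 4: iteration.} Combining \eqref{SG}, \eqref{GT} and Step 2 yields
\[
T_2(e^y)=R\,T_2(y)+O\{(\log y)^{-1/3}\}.
\]
Let $e_k$ be the $k$th iterate of the exponential function. The increments of $R^{-k}T_2(e_k(x))$ are $O\{R^{-k}(\log e_k(x))^{-1/3}\}$ once $e_k(x)$ is large. Hence this sequence has a limit $H(x)\ge0$, and $T_2(x)-H(x)=O\{(\log x)^{-1/3}\}$. Clearly $H$ is nonincreasing and $H(e^x)=RH(x)$. The jump of $H$ at $x$ equals $R^{-k}$ times its jump at $e_k(x)$. The latter is $O\{(\log e_k(x))^{-1/3}\}$ by Step 2, so $H$ is continuous.

Suppose that $H$ vanished somewhere. Then $S(x)=O\{(\log x)^{-1/3}\}$, and \eqref{SG} would give $G_2(y)=O(y^{-1/3})$. But $G_2(y)\ge\beta_{22}T_2(y/\beta_{12})\ge y^{-o(1)}$ by \eqref{series} and Lemma \ref{spike}. Hence $H>0$, and the functional equation gives $H(x)\asymp R^{\log^*x}$.

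The formula for $T_1$ follows from \eqref{poi}, \eqref{GT} and Step 2. Finally, $E\{Y_il(Y_i)\}\ge l(x)T_i(x)\to\infty$.
\end{proof}

\begin{remark}
The constant $R$ is the expected number of cases in the second series caused by one such case, either directly or through the first series only. This is the type reproduction number of \cite{rob2003}. Each generation multiplies the contribution to the mean by $R$ and exponentiates the level at which that contribution is found.
\end{remark}

\begin{theorem}\label{sample}
Under Assumption \ref{A1},
\[
\frac1n\sum_{t=1}^n\Y_t=\bm m-H(n)\binom{R_1}{1}+O_P\{(\log n)^{-1/3}\},
\]
and the sample Pearson correlation of $(Y_{1t},Y_{2t})_{t\le n}$ tends to zero almost surely.
\end{theorem}

\begin{proof}
Let $X$ be $Y_1$, $Y_2$ or $\mu$, let $F(x)=E[X;X>x]$, and put $b=n/L^8$. The preceding proof gives $F(b)-F(nL)=O(L^{-1/3})$. Also,
\[
(1-1/L)F(nL)\le E(X-n)^+\le E(X-b)^+\le F(b).
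\]
Therefore
\begin{equation}\label{trunc}
E(X\wedge n-X\wedge b)=O(L^{-1/3}),\qquad E(X\wedge b)=EX-F(n)+O(L^{-1/3}).
\end{equation}
By integrability, $\max_{t\le n}X_t\le n$ with probability tending to one. By \eqref{var}, the average of $Y_{it}\wedge b$ has variance $O(L^{-5})$. The first assertion now follows from Theorem \ref{tail}.

For the second, use $1-e^{-\mu}\le\mu^{1/4}$, the conditional Cauchy--Schwarz inequality and \eqref{half} to get
\[
E[Y_1^2;Y_2>0]\le CE(\lambda_1^2\lambda_2^{1/4}e^{-c\lambda_1})<\infty.
\]
Since $EY_1^2=EY_2^2=\infty$, the ergodic theorem gives
\[
\frac{(\sum Y_{1t}Y_{2t})^2}{\sum Y_{1t}^2\sum Y_{2t}^2}\le\frac{\sum Y_{1t}^21\{Y_{2t}>0\}}{\sum Y_{1t}^2}\longrightarrow0\quad\text{a.s.}
\]
Centring has no effect, because the sample means converge and the sample second moments diverge.
\end{proof}

\subsection{Comparison with existing results}

The moment theorem of \cite{deb2019} covers $\phi=0$, but not $\phi\ne0$, where the second margin is mixed Poisson. Theorem \ref{tail} shows that its conclusion fails for every nonzero $\phi$, although every conditional moment is finite.

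In \cite{bas2022} the environment is independent and identically distributed, and the tail scales under multiplication of the level. Here the environment $\mu_t/\lambda_{2t}$ is driven by the counts themselves, and the scaling is under exponentiation. Tails containing a fixed number of iterated logarithms appear in \cite{bha2019}, for a fixed generation of a branching process whose environment is assumed to be heavy-tailed. The change of measure \eqref{tilt} is an instance of size-biasing, as used for branching processes by \cite{lyo1995}.

We have not used the stability theorem of \cite{pia2020}. Its proof relies on the inequality $|ab-cd|\le|a-c|\max(b,d)$ for nonnegative numbers, which fails when $a=c>0$ and $b\neq d$. Lemma \ref{mix} recovers stationarity and ergodicity under Assumption \ref{A1}.

\section{Likelihood inference and its three rates}\label{sec:inference}

We replace $\alpha_1$ by $a=\alpha_1+\beta_{11}$, and order the parameters to match a scaling matrix:
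\[
\bt=(\omega_1,\omega_2,\alpha_2,\beta_{21},\beta_{22};\ \phi,\beta_{11};\ a,\beta_{12})^\top,\qquad
\bm D_n={\rm diag}(1,1,1,1,1;\ \sqrt L,\sqrt L;\ L,L).
\]

\begin{assumption}\label{A2}
The set $\Theta$ is a compact subset of $\{\omega_i>0,\ \beta_{ij}>0,\ 0<\alpha_i<1,\ \phi\in\mathbb R\}$, and its interior contains the true value $\bt_0$.
\end{assumption}

Define $\bl_t(\bt)$ by \eqref{series}, and $\mu_t(\bt)$ accordingly. An omitted argument means $\bt_0$. Put $\nu_{1t}=\lambda_{1t}$, $\nu_{2t}=\mu_t$ and $\eta_{it}=\log\nu_{it}$. The stationary log-likelihood is
\[
\ell_n(\bt)=\sum_{t=1}^n\sum_{i=1}^2\{Y_{it}\eta_{it}(\bt)-e^{\eta_{it}(\bt)}-\log Y_{it}!\}.
\]
Its computable version $\widetilde\ell_n$ starts the recursion from a fixed positive vector. The conditional maximum likelihood (CML) estimator $\widehat\bt_n$ maximizes $\widetilde\ell_n$ over $\Theta$.

The score of one observation is $\sum_i(Y_{it}-\nu_{it})\bm g_{it}$, where $\bm g_{it}=\nabla\eta_{it}$. With $\bm e_6$ the sixth unit vector,
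\[
\bm g_{1t}=\frac{\nabla\lambda_{1t}}{\lambda_{1t}},\qquad
\bm g_{2t}=\frac{\nabla\lambda_{2t}}{\lambda_{2t}}-\gamma\nabla\lambda_{1t}+(Y_{1t}-e^\phi\lambda_{1t})\bm e_6.
\]
The Fisher information in direction $\bm v$ is $\mathcal I(\bm v)=\sum_iE\{\nu_i(\bm v^\top\bm g_i)^2\}$. Its truncated and empirical versions are
\[
\In_n=E(\lambda_1\bm g_1\bm g_1^\top)+E\{(\mu\wedge n)\bm g_2\bm g_2^\top\},\qquad
\bm J_n=\sum_{t=1}^n\sum_{i=1}^2\nu_{it}\bm g_{it}\bm g_{it}^\top.
\]

\subsection{The information matrix}

Let $\xi_t=(Y_{1t}-\lambda_{1t})/\sqrt{\lambda_{1t}}$ and $\Xi_t=1+\log\Pi_t+\sum_{k\ge1}k^{-2}\xi_{t-k}^2$. Both have moments of all orders, because $\lambda_{1t}\ge\omega_1$ and $E\Pi<\infty$.

\begin{lemma}\label{deriv}
There is a closed ball $\mathcal N$ centred at $\bt_0$ such that, for each $j\ge1$,
\[
\sup_{\mathcal N}|\nabla^j\log\lambda_{it}(\bt)|\le C_j\Xi_t^j,\qquad
\sup_{\mathcal N}|\nabla^{j-1}\lambda_{1t}(\bt)|\le C_j(\lambda_{1t}+\Xi_t).
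\]
Moreover, $|\partial\lambda_{1t}/\partial\beta_{11}|\le C(\lambda_{1t}\Xi_t)^{1/2}$ and $E(|\nabla\lambda_i|^2/\lambda_i)<\infty$.
\end{lemma}

\begin{proof}
The $k$th term $w_k$ of \eqref{series} satisfies $|\nabla^jw_k|\le C_jk^jw_k$ and $w_k\le Ce^{-ck}\Pi_t$ on $\Theta$. Splitting the series at $k=C(1+\log\Pi_t)$ gives $|\nabla^j\lambda_{it}(\bt)|\le C_j\Xi_t^j\lambda_{it}(\bt)$, and hence the first bound. The Cauchy--Schwarz inequality gives $|\nabla\lambda_i|^2/\lambda_i\le C\sum k^2w_k$, which is integrable.

Put $a'=\alpha_1+\beta_{11}/2<1$. Since $Y_{1t}\ge(\lambda_{1t}-\xi_t^2)/2$, we have $\lambda_{1,t+1}\ge a'\lambda_{1t}-\beta_{11}\xi_t^2/2$. Iteration yields
\[
1+|\Y_{t-k}|\le C\lambda_{1,t-k+1}\le C(a')^{-k}(\lambda_{1t}+\Xi_t).
\]
The second bound follows if $\alpha_1$ stays below the fixed number $a'$ on $\mathcal N$. Finally, with $a$ held fixed,
$\partial\lambda_{1t}/\partial\beta_{11}=\sum_{k\ge1}\alpha_1^{k-1}\xi_{t-k}\lambda_{1,t-k}^{1/2}$. Now use $|\xi_{t-k}|\le k\Xi_t^{1/2}$ and $\lambda_{1,t-k}\le\alpha_1^{-k}\lambda_{1t}$.
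\end{proof}

\begin{lemma}\label{ident}
If $\bt\in\Theta$ and $\bt_0$ give the same conditional law of $\Y_t$ almost surely, then $\bt=\bt_0$. If $\bm v^\top\bm g_1=\bm v^\top\bm g_2=0$ almost surely, then $\bm v=\bm0$.
\end{lemma}

\begin{proof}
Each $\Y_t$ has full support given its past. An affine series in $\Y_{t-1},\Y_{t-2},\ldots$ with summable coefficients therefore vanishes only if all its coefficients do. The conditional law determines $\bl_t(\bt)$ and $\phi$. By \eqref{series} it determines $\beta_{ij}$, $\alpha_i\beta_{ij}$ and $\omega_i/(1-\alpha_i)$, and hence $\bt$.

In the second case, the dependence of $\bm g_{2t}$ on $Y_{1t}$ forces $v_6=0$, and then $\bm v^\top\nabla\lambda_{it}=0$ for both $i$. The derivatives of the same coefficients along $\bm v$ vanish, so $\bm v=\bm0$.
\end{proof}

\begin{theorem}\label{info}
Under Assumptions \ref{A1} and \ref{A2}:
\begin{enumerate}
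\item[(a)] Every eigenvalue of $\bm D_n^{-1}\In_n\bm D_n^{-1}$ is $L^{o(1)}$.
\item[(b)] $\mathcal I(\bm v)<\infty$ if and only if $v_6=v_7=v_8=v_9=0$. The information matrix $\In_*$ of the first five coordinates is positive definite, and $\In_n^{-1}\to{\rm diag}(\In_*^{-1},\bm0)$.
\item[(c)] $(n\In_n)^{-1/2}\bm J_n(n\In_n)^{-1/2}\to\bm I$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: upper bound.} Put $\bm\zeta=\bm D_n^{-1}\bm g_2$. We show that
\begin{equation}\label{fourth}
E\{(\mu\wedge n)|\bm\zeta|^4\}\le L^{o(1)}.
\end{equation}
On $\{\lambda_1>KL\}$, use $\mu\wedge n\le n^{3/4}\mu^{1/4}$ and $|\bm g_2|\le C(Y_1+\lambda_1+\Xi)$. By \eqref{half} and the conditional Cauchy--Schwarz inequality, this event contributes at most
\[
Cn^{3/4}E[\lambda_2^{1/4}e^{-c\lambda_1}(\lambda_1+\Xi)^4;\lambda_1>KL],
\]
which tends to zero for large $K$. By \eqref{tilt} and Lemma \ref{deriv}, the complement contributes at most $CE[\lambda_2\Xi^4;\lambda_1\le KL]$. By H\"older's inequality and \eqref{ones}, this is $O(L^s)$ for every $s>0$. This proves \eqref{fourth}. Since $E\mu$ and $E(\lambda_1|\bm g_1|^2)$ are finite, the upper bound in (a) follows.

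\emph{Step 2: lower bound in the last four coordinates.} Suppose $v_1=\cdots=v_5=0$, and put $X_t=\bm v^\top\nabla\lambda_{1t}$. Then
\begin{align*}
\bm v^\top\bm g_{2t}&=v_6(Y_{1t}-e^\phi\lambda_{1t})-\gamma X_t,\\
X_{t+1}&=\alpha_1X_t+v_7(Y_{1t}-\lambda_{1t})+v_8\lambda_{1t}+v_9Y_{2t}.
\end{align*}
If $N$ is Poisson with a sufficiently large mean $\nu$, then for all real $p,q$,
\begin{equation}\label{quad}
E[\{p(N-\nu)+q\}^2;|N-\nu|\le\nu^{2/3}]\ge(p^2\nu+q^2)/2.
\end{equation}
This holds because the truncated second-moment matrix of $(1,(N-\nu)/\sqrt\nu)$ tends to the identity.

Fix $\epsilon\in(0,1/2)$ and work on the event $E_x$ of Lemma \ref{spike}, with $x=L^{1-\epsilon}$. Its probability is at least $1/L$ for large $n$. On it, $y=Y_{2,0}$ lies in $[L^{1-2\epsilon},L^{1-\epsilon}]$, and
\[
\lambda_{1,1}\asymp\lambda_{2,1}\asymp y,\qquad X_1=v_9y+O(|\bm v|\log L).
\]
Let $Q_t=E\{(\mu_t\wedge n)(\bm v^\top\bm g_{2t})^2\mid\F_{t-1}\}$. If $\lambda_{1t}\asymp\lambda_{2t}\asymp y$ and $Y_{1t}=O(y)$, then $\mu_t\le e^{Cy}\le n$. Hence \eqref{tilt} and \eqref{quad} give
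\begin{equation}\label{Q}
Q_t\ge cy(v_6^2y+X_t^2)\quad\text{whenever }\lambda_{1t}\asymp\lambda_{2t}\asymp y.
\end{equation}
This applies at $t=1$.

If $|Y_{1,1}-\lambda_{1,1}|\le\lambda_{1,1}^{2/3}$, then $\mu_1=o(1)$ by \eqref{two}. So $Y_{2,1}=0$ with conditional probability at least $1/2$, and in that case \eqref{Q} applies at $t=2$. A second use of \eqref{quad} gives
\[
E(Q_2\mid\F_0)\ge cy\{v_7^2y+(\alpha_1X_1+v_8\lambda_{1,1})^2\}.
\]
Add the two bounds. Since $X_1^2\ge v_9^2y^2/2-C|\bm v|^2\log^2L$ and $\log^2L=o(y)$, we obtain on $E_x$
\[
Q_1+E(Q_2\mid\F_0)\ge cy\{y(v_6^2+v_7^2)+y^2(v_8^2+v_9^2)\}\ge cL^{1-6\epsilon}|\bm D_n\bm v|^2.
\]
Taking expectations gives $\bm v^\top\In_n\bm v\ge cL^{-6\epsilon}|\bm D_n\bm v|^2$, uniformly in such $\bm v$.

\emph{Step 3: all directions.} Write $\|\bm v\|_n^2=\bm v^\top\In_n\bm v$. By Lemma \ref{ident}, $\In_n\ge\In_1\ge c\bm I$. Split $\bm v=\bm v'+\bm v''$ into its first five and last four coordinates. Since $\partial\lambda_1/\partial\omega_1$ is constant, the last assertion of Lemma \ref{deriv} gives $\|\bm v'\|_n^2\le\mathcal I(\bm v')\le C|\bm v'|^2$. Therefore
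\[
|\bm v'|\le C\|\bm v\|_n,\qquad \|\bm v''\|_n\le\|\bm v\|_n+\|\bm v'\|_n\le C\|\bm v\|_n.
\]
Together with Step 2, this completes (a).

Since $\|\bm v\|_n^2\uparrow\mathcal I(\bm v)$, the finiteness criterion and the positivity in (b) follow. Next, $\bm u^\top\In_n^{-1}\bm u=\max_{\bm v}(2\bm u^\top\bm v-\|\bm v\|_n^2)$, and the maximum is attained in a fixed compact ball. The functions being maximized are continuous and decrease in $n$. Their maxima therefore converge to $\max_{\bm v}\{2\bm u^\top\bm v-\mathcal I(\bm v)\}$, which proves (b).

\emph{Step 4: the empirical information.} The terms of $\bm J_n$ with $i=1$ are handled by the ergodic theorem and $\In_n\ge c\bm I$. In the other terms we may replace $\mu_t$ by $\mu_t\wedge n$, with probability tending to one.

Consider an entry $(\mu\wedge n)\zeta_j\zeta_k$. Replacing $\mu\wedge n$ by $\mu\wedge b$, with $b=n/L^8$, changes it in mean absolute value by at most $L^{-1/6+o(1)}$, by \eqref{trunc}, \eqref{fourth} and the Cauchy--Schwarz inequality. Clipping $\zeta_j$ and $\zeta_k$ at $\pm L$ costs at most a further $L^{-2+o(1)}$.

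The result is a function $f$ of $\bm Z_t=(Y_{1t},\bl_t,\nabla\bl_t)$. Its supremum norm and Lipschitz constant on $\{\lambda_2\ge\omega_2\}$ are $O(bL^2)$, and $Ef^2\le bL$ by \eqref{fourth}. By \eqref{var}, its average has variance $O(L^{-4})$. Thus
\[
\bm D_n^{-1}\Big[\frac1n\sum_t\mu_t\bm g_{2t}\bm g_{2t}^\top-E\{(\mu\wedge n)\bm g_2\bm g_2^\top\}\Big]\bm D_n^{-1}=O_P(L^{-1/7}).
\]
By (a), $\|\bm D_n\In_n^{-1/2}\|=L^{o(1)}$, and (c) follows.
\end{proof}

\subsection{Asymptotic normality and standard errors}

\begin{theorem}\label{cml}
Under Assumptions \ref{A1} and \ref{A2}, $\widehat\bt_n\to\bt_0$ almost surely. With $\widehat{\bm J}_n=-\nabla^2\widetilde\ell_n(\widehat\bt_n)$,
\[
(n\In_n)^{1/2}(\widehat\bt_n-\bt_0)\stackrel{d}{\longrightarrow}N(\bm0,\bm I),\qquad
(n\In_n)^{-1/2}\widehat{\bm J}_n(n\In_n)^{-1/2}\stackrel{P}{\longrightarrow}\bm I.
\]
For each fixed $\bm u\ne\bm0$, the error $\bm u^\top(\widehat\bt_n-\bt_0)$ is therefore asymptotically standard normal after division by $\sigma_n=(\bm u^\top\In_n^{-1}\bm u/n)^{1/2}$ or by $(\bm u^\top\widehat{\bm J}_n^{-1}\bm u)^{1/2}$. The orders of $\sigma_n$ are
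\[
\begin{array}{ll}
n^{-1/2}&\text{for }\ \omega_1,\ \omega_2,\ \alpha_2,\ \beta_{21},\ \beta_{22},\\[2pt]
n^{-1/2}(\log n)^{-1/2+o(1)}&\text{for }\ \phi,\ \beta_{11},\ \alpha_1,\\[2pt]
n^{-1/2}(\log n)^{-1+o(1)}&\text{for }\ \alpha_1+\beta_{11},\ \beta_{12}.
\end{array}
\]
In particular, $\sqrt n(\widehat\bt_n-\bt_0)$ converges in law to $N\{\bm0,{\rm diag}(\In_*^{-1},\bm0)\}$, whose covariance has rank five.
\end{theorem}

\begin{proof}
\emph{Step 1: initial values and consistency.} By integrability, $\Pi_t+|\Y_t|=o(t)$ almost surely. Uniformly on $\Theta$, $\bl_t(\bt)$ and its first two derivatives are $O(\Pi_t)$, and the initial value changes them by $O(e^{-ct})$. The $t$th log-likelihood term is a smooth function of $(\bl,\phi)$. Its derivatives up to order three are $e^{o(t)}$ between the two filtered values. Summing over $t$ gives
\begin{equation}\label{init}
\sup_n\max_{0\le j\le2}\sup_\Theta|\nabla^j(\widetilde\ell_n-\ell_n)|<\infty\quad\text{a.s.}
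\end{equation}

We now follow \cite{wal1949}. Each term of $\ell_n$ is continuous in $\bt$ and nonpositive. Its expectation at $\bt_0$ is finite, because an integrable count vector has finite entropy. By Lemma \ref{ident}, its expectation at any other point is strictly smaller, possibly $-\infty$. By monotone convergence, the same is true of its supremum over a small neighbourhood of that point. Compactness, the ergodic theorem and \eqref{init} give strong consistency.

\emph{Step 2: removing the large regressors.} Put $N=n^{1/800}$ and
\[
\chi_{1t}=1\{\Xi_t\le N\},\qquad\chi_{2t}=1\{\Xi_t+\lambda_{1t}+Y_{1t}\le4N\}.
\]
With probability tending to one, $\Xi_t\vee\xi_t^2\le N^{1/2}$ and $\lambda_{2t}\le n$ for all $t\le n$. Then every $\chi_{1t}$ equals one. Also, $\chi_{2t}=0$ implies $\lambda_{1t}>N$ and $|Y_{1t}-\lambda_{1t}|\le\lambda_{1t}^{3/4}$.

At such a time, \eqref{two} gives $\eta_{2t}\le-2\kappa_0\lambda_{1t}/3$. Lemma \ref{deriv} bounds the first two derivatives of $\eta_{2t}$ on $\mathcal N$ by $C\lambda_{1t}$. After shrinking $\mathcal N$ by a fixed factor, we have $\sup_{\mathcal N}\eta_{2t}\le-\kappa_0\lambda_{1t}/2$. Outside an event of probability at most $ne^{-\kappa_0N/2}$, the counts $Y_{2t}$ at all these times are zero. The corresponding terms then contribute $o(1)$ to $\bm J_n$, and to $\ell_n$ and its first two derivatives on $\mathcal N$.

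With $\Delta_{it}=\eta_{it}(\bt)-\eta_{it}(\bt_0)$, we can therefore write $\widetilde\ell_n(\bt)-\widetilde\ell_n(\bt_0)=M_n-\Lambda_n+r_n$, where
\[
M_n(\bt)=\sum_{t,i}\chi_{it}(Y_{it}-\nu_{it})\Delta_{it},\qquad
\Lambda_n(\bt)=\sum_{t,i}\chi_{it}\nu_{it}(e^{\Delta_{it}}-1-\Delta_{it}).
\]
Here $r_n(\bt_0)=0$, and the first two derivatives of $r_n$ are $O_P(1)$ uniformly on $\mathcal N$. For large $n$, Lemma \ref{deriv} gives
\begin{equation}\label{small}
\chi_{it}\sup_{\mathcal N}|\nabla^j\eta_{it}|\le CN^7\le n^{0.01},\qquad1\le j\le7.
\end{equation}

\emph{Step 3: a preliminary rate.} Reveal the counts one at a time, $Y_{1t}$ before $Y_{2t}$. Then $\chi_{it}$, $\nu_{it}$ and $\eta_{it}(\bt)$ are predictable, and $M_n$ is a sum of martingale differences. By \eqref{small}, $E|\nabla^jM_n(\bt)|^2\le Cn^{1.02}$ for $1\le j\le7$. On a ball in $\mathbb R^9$, the supremum norm is bounded by a constant times the Sobolev $W^{5,2}$ norm. Hence
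\begin{equation}\label{sob}
\sup_{\mathcal N}(|\nabla M_n|+|\nabla^2M_n|)=O_P(n^{0.51}).
\end{equation}

Write $\bm h=\bt-\bt_0$. By Lemma \ref{ident}, we can fix $K$ so that $E[\sum_i\nu_i\bm g_i\bm g_i^\top;\Xi+Y_1\le K]$ is positive definite. All terms of $\Lambda_n$ are nonnegative, so for a lower bound we keep only the times with $\Xi_t+Y_{1t}\le K$. At these times $\Pi_t$ is bounded, $\chi_{it}=1$ for large $n$, and the terms equal $\nu_{it}(\bm h^\top\bm g_{it})^2/2+O(|\bm h|^3)$ uniformly. By the ergodic theorem, eventually $\Lambda_n\ge cn|\bm h|^2$ on a fixed neighbourhood of $\bt_0$. Consistency, \eqref{sob} and $\widetilde\ell_n(\widehat\bt_n)\ge\widetilde\ell_n(\bt_0)$ now give $\widehat\bt_n-\bt_0=O_P(n^{-0.49})$.

\emph{Step 4: linearization.} Uniformly for $|\bm h|\le n^{-1/3}$, \eqref{small} gives
\[
\nabla^2\Lambda_n=\sum_{t,i}\chi_{it}\nu_{it}\{e^{\Delta_{it}}\nabla\eta_{it}(\bt)\nabla\eta_{it}(\bt)^\top+(e^{\Delta_{it}}-1)\nabla^2\eta_{it}(\bt)\}=\bm J_n+O_P(n^{1.03-1/3}).
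\]
Thus $-\nabla^2\widetilde\ell_n=\bm J_n+o_P(n)$ uniformly there. Theorem \ref{info}(c) and $\In_n\ge c\bm I$ prove the assertion about $\widehat{\bm J}_n$. The score equation gives
\[
\{\bm I+o_P(1)\}(n\In_n)^{1/2}(\widehat\bt_n-\bt_0)=(n\In_n)^{-1/2}\nabla M_n(\bt_0)+o_P(1).
\]

\emph{Step 5: the score.} Fix $\bm u$ and put $z_{it}=\chi_{it}\bm u^\top(n\In_n)^{-1/2}\bm g_{it}$. These weights are predictable, $\max|z_{it}|\le Cn^{-0.49}$, and $\sum\nu_{it}z_{it}^2\to|\bm u|^2$ in probability. Set the weights to zero from the first index at which the running sum exceeds $|\bm u|^2+1$. This preserves predictability and changes nothing with probability tending to one.

Now $\Psi_n=\sum\nu_{it}(e^{\mathrm iz_{it}}-1-\mathrm iz_{it})$ is bounded and tends to $-|\bm u|^2/2$ in probability. The Poisson characteristic function and successive conditioning give
\[
E\exp\Big\{\mathrm i\sum_{t,i}z_{it}(Y_{it}-\nu_{it})-\Psi_n\Big\}=1.
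\]
By bounded convergence, the characteristic function of $(n\In_n)^{-1/2}\nabla M_n(\bt_0)$ at $\bm u$ tends to $e^{-|\bm u|^2/2}$. This proves asymptotic normality. The rates and the limit of rank five follow from Theorem \ref{info}(a) and (b).
\end{proof}

\begin{remark}
By the delta method, the plug-in estimator $(\bm I-\widehat{\bm A}-\widehat{\bm B})^{-1}\widehat{\bm\omega}$ of $\bm m$ has error $O_P(n^{-1/2})$. By Theorem \ref{sample}, the sample mean of the same data has error of exact order $R^{\log^*n}$.
\end{remark}

\section{The published simulation designs and hepatitis fit}\label{sec:fits}

Configurations (a) and (b) of the simulation study in \cite{pia2020} satisfy Assumption \ref{A1}, as well as the norm condition of that paper. Both have $R=5/16$. The point estimates of their non-diagonal fit to hepatitis counts in Goi\^ania and Bras\'ilia also satisfy the assumption, with $R\approx0.72$. The data have sample correlation $0.50$, whereas the sample correlation of that fitted process tends to zero.

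These statements are asymptotic, and we have not estimated their constants. The fitted value $\phi=0.010$ is small, and the effects may be invisible at realistic sample sizes. Our results do not contradict the reported simulations or the formula for the correlation conditional on the past. They also do not cover the diagonal fit, which was preferred for these data. Theorem \ref{cml} justifies Hessian-based standard errors in the full model, although the normalized Hessian has no finite limit.

\section{Concluding remarks}\label{sec:end}

Under Assumption \ref{A1}, feedback turns the exponential link of the BCP distribution into the relation $H(e^x)=RH(x)$ for the tail of the mean. The large counts behind this relation spoil the sample moments. They also make four directions of the likelihood infinitely informative, so the CML estimator has three rates of convergence.

Several questions remain. We have not identified the factors $(\log n)^{o(1)}$ in closed form, although the normalization $\In_n$ is exact and can be estimated. We have not treated zero coefficients, a non-diagonal matrix $\bm A$, or sequences $\phi_n\to0$, which would describe the transition to the regular case. The validity of the parametric bootstrap under feedback is also open.

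\begin{thebibliography}{99}

\bibitem[Basrak and Kevei(2022)]{bas2022}
Basrak, B. and Kevei, P. (2022). Limit theorems for branching processes with immigration in a random environment. \emph{Extremes} {\bf 25}. arXiv:2002.00634.

\bibitem[Berkhout and Plug(2004)]{ber2004}
Berkhout, P. and Plug, E. (2004). A bivariate Poisson count data model using conditional probabilities. \emph{Statistica Neerlandica} {\bf 58}.

\bibitem[Bhattacharya and Palmowski(2019)]{bha2019}
Bhattacharya, A. and Palmowski, Z. (2019). Slower variation of the generation sizes induced by heavy-tailed environment for geometric branching. arXiv:1906.10498.

\bibitem[Debaly and Truquet(2019)]{deb2019}
Debaly, Z.M. and Truquet, L. (2019). Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.

\bibitem[Doukhan and Neumann(2019)]{dou2019}
Doukhan, P. and Neumann, M.H. (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{Journal of Applied Probability} {\bf 56}.

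\bibitem[Ferland et al.(2006)]{fer2006}
Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. \emph{Journal of Time Series Analysis} {\bf 27}.

\bibitem[Fokianos et al.(2009)]{fok2009}
Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. \emph{Journal of the American Statistical Association} {\bf 104}.

\bibitem[Fokianos et al.(2020)]{fok2020}
Fokianos, K., St{\o}ve, B., Tj{\o}stheim, D. and Doukhan, P. (2020). Multivariate count autoregression. \emph{Bernoulli} {\bf 26}.

\bibitem[Goldie(1991)]{gol1991}
Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability} {\bf 1}.

\bibitem[Gorgi(2019)]{gor2019}
Gorgi, P. (2019). BNB autoregressions for modeling integer-valued time series with extreme observations. arXiv:1909.02929.

\bibitem[Kesten(1973)]{kes1973}
Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica} {\bf 131}.

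\bibitem[Lu and Zhu(2026)]{lu2026}
Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

\bibitem[Lyons et al.(1995)]{lyo1995}
Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Annals of Probability} {\bf 23}.

\bibitem[Piancastelli et al.(2020)]{pia2020}
Piancastelli, L.S.C., Barreto-Souza, W. and Ombao, H. (2020). Flexible bivariate INGARCH process with a broad range of contemporaneous correlation. arXiv:2011.08799.

\bibitem[Roberts and Heesterbeek(2003)]{rob2003}
Roberts, M.G. and Heesterbeek, J.A.P. (2003). A new method for estimating the effort required to control an infectious disease. \emph{Proceedings of the Royal Society B} {\bf 270}.

\bibitem[Wald(1949)]{wal1949}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} {\bf 20}.

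\end{thebibliography}

\end{document}
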